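# Collective Observables from Single Copies: One Measurement Setting and the $d^2$ Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measuring many copies of a $d$-dimensional quantum state jointly can save samples, but how large the saving can be has been unclear. We determine it up to a logarithm. The expectation of every bounded observable on $t$ copies can be estimated from $O(d^2t)$ adaptively measured single copies. Conversely, there is a decision problem on which collective measurements beat every adaptive single-copy protocol by a factor $\Omega(d^2/\log d)$. We also show that one measurement setting with $2\log_2t+O(1)$ ancillary qubits estimates any bounded $t$-copy observable from $O(dt^2)$ copies. Among protocols whose measurements do not depend on the observable, the optimal cost is $\Theta(dt\min\{t,d\})$, so switching settings helps only when $t$ exceeds $d$. If the inputs of the collective measurement suffer any constant depolarizing noise, one setting and $O(dt)$ copies suffice.

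---

Every nonlinear property accessible to an experiment with quantum memory has the form $\operatorname{tr}(O\rho^{\otimes t})$. State moments and entanglement witnesses are examples, as is the acceptance probability of any quantum algorithm that consumes $t$ copies of $\rho$. Single-copy experiments are much easier to build, so it matters how many additional copies they need.

This question has been studied one task at a time. Adaptive single-copy protocols lose a factor $\sqrt d$ for purity [4], about $d$ for Pauli observables [4,5], and $d$ for tomography [6,7]. The factor $d$ also governs asymptotic estimation near a full-rank state [9], and to our knowledge no larger loss has been found. The generic upper bound is much weaker. Learning $\rho$ to infidelity $O(1/t)$ predicts every $t$-copy experiment, but costs $\widetilde O(d^3t)$ copies [7,8].

Li, Chen, Qin, Yang and Zhou [1] recently showed that one measurement setting suffices for $\operatorname{tr}(O\rho^t)$ and for partial-transpose moments of constant order. Their moment estimator is optimal among non-adaptive protocols [3]. They asked whether the approach extends to $\operatorname{tr}(O\rho^{\otimes t})$, and suggested that switching settings is not intrinsic to nonlinear estimation.

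Here we answer this question for all $t$ and all bounded $O$, with optimal dependence on $d$ and $t$ (Table I in the End Matter). The answer also shows that the largest possible advantage of collective measurements is $d^2$, up to a logarithm.

***Product estimators from one setting***—Let $d=2^n$ and $\mathcal D_\gamma(X)=(1-\gamma)X+\gamma\operatorname{tr}(X)I/d$. For a Hermitian $O$ on $t$ copies, our target is
$$f_O^\gamma(\rho)=\operatorname{tr}\big[O\,\mathcal D_\gamma(\rho)^{\otimes t}\big].$$
The case $\gamma=0$ is an ideal collective measurement. Put $\tau=\min\{t/\gamma,t^2\}$, with $\tau=t^2$ when $\gamma=0$.

As in Ref. [1], a *setting* is one unitary on the system and ancillas, followed by a computational-basis measurement. It is drawn once, independently of $\rho$. A protocol is *observable-independent* if it uses $O$ only in postprocessing.

Both of our protocols produce independent unbiased estimates $\hat\rho_1,\dots,\hat\rho_t$ of $\rho$ and evaluate
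$$\hat f=\operatorname{tr}\big[O\,\mathcal D_\gamma(\hat\rho_1)\otimes\cdots\otimes\mathcal D_\gamma(\hat\rho_t)\big].\tag{1}$$

**Theorem 1.** *Let $O_1,\dots,O_M$ be $t$-copy observables of norm at most one, let $0<\epsilon,\delta<1$, and put $\ell=\log(2M/\delta)$. One observable-independent setting estimates all $f_{O_j}^\gamma(\rho)$ to error $\epsilon$, with probability at least $1-\delta$, using*
$$N=O(d\tau\ell/\epsilon^2)\ \text{copies},\qquad n_a=\log_2(\tau\ell/\epsilon^2)+O(1)\ \text{ancillas}.$$
*Moreover, for $\gamma>0$, an expected $O(dt/\gamma)$ copies in one setting give, for every Hermitian $O$, an unbiased estimator of $f_O^\gamma(\rho)$. Its variance is at most the variance of measuring $O$ on $\mathcal D_\gamma(\rho)^{\otimes t}$.*

The proof is in Sec. S2 of the Supplementary Material (SM). There are two immediate consequences.

**First**, any collective estimator acting on noisy copies can be replaced without increasing its mean squared error. A POVM $\{E_x\}$ with real statistic $h(x)$ defines $O=\sum_xh(x)E_x$, and $O^2\le\sum_xh(x)^2E_x$. Vector statistics are handled coordinatewise. For example, take a collective spectrum estimator with worst-case mean squared Euclidean error $\Delta$ from $t$ copies. Applying it to $\mathcal D_{1/2}(\rho)$ yields a single-setting estimator with error $4\Delta$ from $O(dt)$ copies.

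**Second**, the factors in Eq. (1) may come from different states, provided they use disjoint ancilla outcomes. One setting therefore also suffices for multivariate functions, for which Ref. [1] expected several to be necessary.

***When switching settings helps***—Without noise, Theorem 1 costs $dt^2$ copies. Adaptivity makes the dependence on $t$ linear (SM Sec. S3).

**Theorem 2.** *Under the assumptions of Theorem 1 with $\gamma=0$, an observable-independent single-copy protocol with $O(\log 2t)$ adaptive rounds succeeds using $N=O(d^2t\ell/\epsilon^2)$ copies.*

Both theorems are optimal in $d$ and $t$ (SM Secs. S4 and S5).

**Theorem 3.** *There is a constant $\epsilon_0>0$ such that the following holds for all sufficiently large $d$, all $t\ge1$ and all $0\le\gamma\le1/2$. Suppose an observable-independent single-copy protocol estimates $f_O^\gamma(\rho)$ to error $\epsilon_0$ with probability at least $2/3$, for every $\rho$ and every $\|O\|\le1$. Then*
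$$N=\Omega\big(\min\{d\tau,\,d^2\sqrt\tau\}\big).$$
*If the protocol is non-adaptive, then $N=\Omega(d\tau)$.*

In the worst case, one setting is thus as good as any number of preselected settings. For $\tau\le d^2$, it is also as good as any number of adaptively chosen settings.

***The largest advantage of collective measurements***—A protocol designed for a particular $O$ could conceivably evade Theorem 3. The factor $d^2$ is nevertheless necessary. Below, a *decision problem* consists of two sets of states that must be distinguished with error at most $1/3$.

**Theorem 4.** *For all sufficiently large $d$ and every $T\ge8$, there is a decision problem that a collective measurement solves with $O(T\log d)$ copies, while every adaptive single-copy protocol needs*
$$N=\Omega\big(dT\min\{T^{1/3},d\}\big).$$

Taking $T=d^3$, and applying Theorem 2 to the accepting effect of a collective test, gives the following.

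**Corollary 5.** *Let $A(d)$ be the supremum, over decision problems in dimension $d$ solvable with finitely many copies, of the ratio of adaptive single-copy to collective sample complexity. Then*
$$\Omega(d^2/\log d)\le A(d)\le O(d^2).$$

The separation uses nearly singular states. Heuristically, the coherences between the support and the kernel behave as about $d^2$ bosonic modes, whose excitations a collective measurement can count. Spending $m$ single-copy measurements per simulated copy adds about $d/m$ quanta of noise to each mode. The total then fluctuates by $d^2/m$, which forces $m\gtrsim d^2$.

This effect is fragile. By Theorem 1, depolarizing the inputs of the collective measurement at rate $\gamma$ limits its advantage to $O(d/\gamma)$.

***Conclusion***—We have found the observable-independent cost of estimating collective observables from single copies, and the largest collective advantage up to a factor $\log d$. The results concern sample complexity, and evaluating Eq. (1) may be computationally expensive. They cover expectation values and decisions, not sampling from a many-outcome collective measurement. For protocols tailored to $O$ and $t\ll d^3$, a polynomial gap remains between Theorem 4 and the upper bound $O(dt\min\{t,d\})$.

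## End Matter

***Comparison with previous works***—

**Table I.** Single-copy costs at constant accuracy.

| Protocol | Target | Copies | Measurements |
|---|---|---|---|
| Ref. [1] | $\operatorname{tr}(O\rho^t)$, constant $t$ | $O(d)$ | one setting |
| Ref. [3] | $\operatorname{tr}(\rho^t)$, constant $t$ | $\Theta(d^{1-1/(1+\lceil\log_2t\rceil)})$ | adaptive |
| Tomography [7,8] | any $O$, any $t$ | $\widetilde O(d^3t)$ | adaptive |
| This work | any $O$, any $t$ | $\Theta(dt^2)$ | one setting |
| This work | the same, constant noise | $\Theta(dt)$ | one setting |
| This work | any $O$, any $t$ | $\Theta(dt\min\{t,d\})$ | adaptive |

The lower bounds in the last three rows are for observable-independent protocols.

Products of independent shadows are standard for polynomials of fixed degree [2,11], and we take the variance of a reused basis from Ref. [10]. Learning a state at successively finer scales follows Refs. [7,8], with concentration as in Ref. [12]. The bosonic picture comes from local asymptotic normality [13].

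Our lower bounds use hidden Pauli signals [4,5], a Fisher-information budget of Gill–Massar type [9], and the identity behind the van Trees inequality [14]. Ref. [15] also uses Fisher information against adaptive protocols. The collective test uses quantum U-statistics [17] and the idea of the quantum OR bound [16].

The main new ingredients are the variance bound of Lemma S4 and the use of Hardy's inequality in Lemma S5.

***Algorithm 1 (one setting)***—The parameters are integers $L$ and $R$.

1. Choose the least $n_a$ with $2^{n_a}\ge2tLR$, and independent Haar unitaries $U_k$ for $k\in\{0,1\}^{n_a}$. The setting applies Hadamard gates to the ancillas, followed by $\sum_k|k\rangle\langle k|\otimes U_k$.
2. Measure until half of the labels $k$ have each appeared $d$ times.
3. For each such label, let $\hat p_k$ be the empirical distribution of its first $d$ system outcomes. Form $(d+1)U_k^\dagger\operatorname{diag}(\hat p_k)U_k-I$.
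4. Average disjoint groups of $L$ of these matrices to obtain $tR$ estimates of $\rho$, and hence $R$ values of Eq. (1). Return their median of means.

***Algorithm 2 (adaptive)***—

1. Set $\sigma=I$, $\beta=1$ and $J=\lceil\log_2t\rceil$.
2. For $j=0,\dots,J-1$:
   - Put $F=(\beta/2)^{1/2}\sigma^{-1/2}$.
   - Measure $n_j$ copies with the effects $d\,F|v\rangle\langle v|F\,\mathrm dv$ and $I-F^2$, where $\mathrm dv$ is the Haar probability measure. Record $Y=(d+1)|v\rangle\langle v|-I$ or $Y=0$, respectively.
   - With $\bar Y$ the average record, set $\sigma\leftarrow F^{-1}\bar YF^{-1}+\beta I/2$, then $\beta\leftarrow\beta/2$. Abort unless $\sigma\ge\beta I/2$.
3. Let $\{|i\rangle\}$ be an eigenbasis of $\sigma$. Measure one copy in this basis and record $|i\rangle\langle i|$. Measure a second copy with the effects
$$\frac{(|i\rangle+z|j\rangle)(\langle i|+\bar z\langle j|)}{4(d-1)},\qquad i<j,\quad z^4=1,$$
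and record $(d-1)(\bar z|i\rangle\langle j|+z|j\rangle\langle i|)$. Add the two records.
4. Average $640d^2$ repetitions of Step 3 to obtain one estimate of $\rho$. Use $tR$ such estimates as in Algorithm 1.

# Supplementary Material

## S1. Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Frobenius norms. The letters $c,C$ denote positive absolute constants.

A *snapshot* of $\rho$ is a random Hermitian matrix $\hat\rho$ of trace one and mean $\rho$. For a complex matrix $X$, define
$$q(X)=\mathbb E|\operatorname{tr}X\hat\rho|^2,\qquad \nu(X)=q(X)-|\operatorname{tr}X\rho|^2.$$
Then $\nu(X+xI)=\nu(X)$ for every scalar $x$. For Hermitian $X_1,X_2$, we have $\nu(X_1+\mathrm iX_2)=\nu(X_1)+\nu(X_2)$.

**Lemma S1.** *Suppose $t$ independent snapshots satisfy $q(X)\le\sum_\alpha w_\alpha\|\Lambda_\alpha X\|_2^2$ for all complex $X$, where the $\Lambda_\alpha$ are linear maps and $w_\alpha\ge0$. Then*
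$$\mathbb E\big|\operatorname{tr}[O(\hat\rho_1\otimes\cdots\otimes\hat\rho_t)]\big|^2\le\sum_{\alpha_1,\dots,\alpha_t}w_{\alpha_1}\cdots w_{\alpha_t}\big\|(\Lambda_{\alpha_1}\otimes\cdots\otimes\Lambda_{\alpha_t})O\big\|_2^2.$$

*Proof.* The two sides of the hypothesis are positive semidefinite Hermitian forms in $X$. By independence, the two sides of the conclusion are their tensor products. Now use that $0\le A_i\le B_i$ implies $\bigotimes_iA_i\le\bigotimes_iB_i$. The same argument allows different states and maps in different factors. ∎

Given an unbiased estimator of variance $O(1)$, the median of means of $R=O(\ell/\epsilon^2)$ independent values has error at most $\epsilon$, except with probability $\delta/(2M)$. It therefore suffices to bound the variance of Eq. (1).

## S2. Estimation with one setting

**Lemma S2** (Refs. [2,10]). *Measure $d$ copies of $\rho$ after one Haar unitary $U$, and let $\hat p$ be the empirical distribution. The snapshot $(d+1)U^\dagger\operatorname{diag}(\hat p)U-I$ satisfies $\nu(X)\le C_0\|X\|_2^2/d$ for all traceless Hermitian $X$, where $C_0$ is an absolute constant.*

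*Proof of Theorem 1.* The labels in Algorithm 1 are uniform and independent of $\rho$ and of the $U_k$. The selected labels therefore give independent snapshots distributed as in Lemma S2.

Before the algorithm stops, each shot hits an unfinished label with probability at least $1/2$, and there are at most $d2^{n_a}$ such hits. Thus the expected number of copies is at most $2d2^{n_a}=O(dtLR)$. By Hoeffding's inequality, more than $8d2^{n_a}$ copies are needed with probability at most $\exp(-d2^{n_a})\le\delta/2$.

For $0<g\le1$, take $L=\lceil C_0/g\rceil$. Each averaged snapshot satisfies
$$\nu(X)\le\frac gd\,\|X-xI\|_2^2\quad\text{for all complex }X\text{ and }x.\tag{S1}$$

Suppose first that $\gamma>0$, and choose $g=\gamma$. Put $\omega=\mathcal D_\gamma(\rho)\ge\gamma I/d$ and $x=\operatorname{tr}X\omega$. The snapshot $\mathcal D_\gamma(\hat\rho)$ of $\omega$ also satisfies Eq. (S1). Its second moment therefore obeys
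$$q(X)\le|x|^2+\operatorname{tr}\big[\omega(X-xI)^\dagger(X-xI)\big]=\|X\omega^{1/2}\|_2^2.$$
Lemma S1 gives $\mathbb E\hat f^2\le\operatorname{tr}(O^2\omega^{\otimes t})$. Since $\mathbb E\hat f=\operatorname{tr}(O\omega^{\otimes t})$, this proves the variance statement. It also proves the sample bound when $\gamma\ge1/t$.

For $\gamma=0$, choose $g=1/t$. Then $q(X)\le\operatorname{tr}[(\rho+I/(td))X^\dagger X]$, so Lemma S1 gives
$$\mathbb E\hat f^2\le\|O\|^2(1+1/t)^t\le e.$$
For $0<\gamma<1/t$, apply this to $\mathcal D_\gamma^{\otimes t}(O)$, whose norm is at most one. In each case $tL=O(\tau)$, which gives the stated resources. ∎

## S3. Estimation with adaptive settings

### A. Proof of Theorem 2

By Lemma S3 below, Step 2 of Algorithm 2 uses $O(d^2t\ell)$ copies. With probability at least $1-\delta/2$, it ends with
$$\tfrac12\sigma\le\rho+\beta I\le2\sigma\tag{S2}$$
and $\beta\le1/t$. Condition on such a $\sigma$. Let $D$ be the diagonal part of $\rho$ in its eigenbasis. Then $D\le2\sigma\le4(\rho+I/t)$.

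In Step 3, the outcome $(i,j,z)$ has probability
$$\frac{\rho_{ii}+\rho_{jj}+z\rho_{ij}+\bar z\rho_{ji}}{4(d-1)}.$$
The two records thus have means $D$ and $\rho-D$, and their sum is a snapshot. For Hermitian $X$, its variance is at most
$$\sum_i\rho_{ii}X_{ii}^2+4(d-1)\sum_{i<j}(\rho_{ii}+\rho_{jj})|X_{ij}|^2\le4d\operatorname{tr}(DX^2).$$
After averaging $640d^2$ repetitions,
$$\nu(X)\le\frac\kappa d\operatorname{tr}\big[(\rho+I/t)X^2\big],\qquad\kappa=\frac1{40}.\tag{S3}$$
Lemma S4 below gives $\operatorname{Var}\hat f\le1$. Step 4 uses $O(d^2tR)$ copies, which proves the theorem. ∎

### B. Learning the measurement basis

**Lemma S3.** *For suitable $n_j$ with $\sum_jn_j=O\big(dt(d+\log(2/\delta))\big)$, Eq. (S2) holds throughout Step 2 with probability at least $1-\delta/2$.*

*Proof.* Equation (S2) holds initially. If it holds at the start of a round, then $F^2\le I$ and $F\rho F\le\beta I$. In particular, $p:=\operatorname{tr}F\rho F\le\beta d$.

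Haar integration gives $\mathbb EY=F\rho F$ and
$$\int|v\rangle\langle v|^{\otimes(k+1)}\,\mathrm dv\le\frac{(k+1)!}{d(d+1)^k}I.$$
Hence, for every unit vector $u$ and $k\ge2$,
$$\mathbb E|\langle u|Y|u\rangle|^k\le p\,[1+(k+1)!]\le2p\,2^kk!.$$
Apply Bernstein's inequality on a $1/4$-net of the unit sphere with at most $9^{2d}$ points. This gives
$$\Pr\{\|\bar Y-F\rho F\|>\beta/16\}\le2\cdot9^{2d}\exp(-cn_j\beta/d).$$
Outside this event,
$$\pm(F^{-1}\bar YF^{-1}-\rho)\le\sigma/8\le\tfrac12(\rho+\beta I/2).$$
The updated $\sigma$ lies between $1/2$ and $3/2$ times $\rho+\beta I/2$, so Eq. (S2) persists.

In round $j$ we have $\beta=2^{-j}$. Take $n_j=\lceil C2^jd\,[d+J-j+\log(2/\delta)]\rceil$. The failure probabilities sum to at most $\delta/2$, and the $n_j$ have the claimed sum. ∎

### C. Variance of the product estimator

**Lemma S4.** *Let $O$ be Hermitian and invariant under permutations of the $t$ copies, with $\|O\|\le1$. If independent snapshots of $\rho$ satisfy Eq. (S3) for all Hermitian $X$, then Eq. (1) with $\gamma=0$ has variance at most one.*

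Averaging $O$ over permutations preserves its expectation and does not increase its norm. We do this in postprocessing, so the lemma applies to every observable.

*Proof.* **Decomposition.** Let $\psi\in\mathbb C^d\otimes\mathbb C^d$ purify $\rho$, and put $Q=I-|\psi\rangle\langle\psi|$. Let matrices act on the first factor. With $x=\operatorname{tr}X\rho$, define
$$\Lambda_EX=x,\qquad\Lambda_LX=QX|\psi\rangle,\qquad\Lambda_RX=\langle\psi|XQ,\qquad\Lambda_0X=X-xI_d.$$
These are a scalar, a column vector, a row vector and a $d\times d$ matrix.

Apply Eq. (S3) to the Hermitian and anti-Hermitian parts of $X-xI$. The result is
$$q(X)\le|\Lambda_EX|^2+\frac{\kappa}{2d}\big(\|\Lambda_LX\|_2^2+\|\Lambda_RX\|_2^2\big)+\frac\kappa{td}\|\Lambda_0X\|_2^2.$$
Lemma S1 bounds $\mathbb E\hat f^2$ by a sum over words in $\{E,L,R,0\}^t$. The word $E\cdots E$ contributes $(\mathbb E\hat f)^2$.

Consider a word with $a$ letters $L$, $b$ letters $R$ and $h$ letters $0$, where $k=a+b+h\ge1$. It maps $O$ to a matrix $B$ with $d^{2a+h}$ rows and $d^{2b+h}$ columns. Therefore $\operatorname{rank}B\le d^k$.

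**Operator norm.** We claim that
$$\|B\|\le2^hm^{-(a+b)/2},\qquad m=\lfloor t/k\rfloor.\tag{S4}$$
Let $O'$ be obtained from $O$ by applying $\Lambda_0$ at the $h$ positions marked $0$. The map $\Lambda_0$ is a difference of two unital completely positive maps, so $\|O'\|\le2^h$. Moreover, $O'$ is permutation invariant on the other $t-h$ positions.

It suffices to test $B$ on unit vectors
$$u\in(\psi^\perp)^{\otimes a}\otimes(\mathbb C^d)^{\otimes h},\qquad v\in(\psi^\perp)^{\otimes b}\otimes(\mathbb C^d)^{\otimes h}.$$
The number $\langle u|B|v\rangle$ is a matrix element of $O'$. In the bra, the first $a$ factors of $u$ occupy $a$ of the $t-h$ positions. In the ket, the first $b$ factors of $v$ occupy $b$ other positions. On each side, $\psi$ fills the remaining positions. By symmetry, this matrix element does not depend on which $a+b$ distinct positions are used.

Since $(a+b)m\le t-h$, we can assign a separate group of $m$ positions to each of these $a+b$ factors. Let $\tilde u$ be the sum of the $m^a$ placements of $u$ in which every factor lies in its own group. Define $\tilde v$ likewise.

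Two distinct placements are orthogonal, because at some position one has a factor in $\psi^\perp$ and the other has $\psi$. Hence
$$\|\tilde u\|=m^{a/2},\qquad\|\tilde v\|=m^{b/2},\qquad\langle\tilde u|O'|\tilde v\rangle=m^{a+b}\langle u|B|v\rangle.$$
This proves Eq. (S4).

**Summation.** Since $m\ge t/(2k)$, we have $\|B\|_2^2\le d^k4^h(2k/t)^{a+b}$. Including its weight, the word contributes at most $(\kappa k/t)^{a+b}(4\kappa/t)^h$. Consequently,
$$\operatorname{Var}\hat f\le\sum_{k=1}^t\binom tk\Big(\frac{\kappa(2k+4)}t\Big)^k\le\sum_{k\ge1}(6e\kappa)^k<1.\qquad∎$$

## S4. A hard ensemble for single-copy measurements

### A. Construction

Let $s=d/2$, $2\le r\le s$ and $0<b,\eta\le1$. We work in a subspace $\mathbb C^r\oplus\mathbb C^s$ of $\mathbb C^d$.

Let $G\in\mathbb C^{s\times r}$ have independent circular complex Gaussian entries of variance $b/s$. Let $P$ be an independent, uniformly random non-identity Pauli operator on $\mathbb C^s$. For $\xi\in\{0,1\}$, define
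$$\rho_\xi=\frac1Z\left[\frac1r\begin{pmatrix}I&G^\dagger\\G&GG^\dagger\end{pmatrix}+\frac\eta s\begin{pmatrix}0&0\\0&I+\xi P/2\end{pmatrix}\right],\qquad Z=1+\frac{\|G\|_2^2}r+\eta.$$
These are density matrices. The matrix $K=(-G\ \ I_s)$ annihilates the first term, so
$$K\rho_\xi K^\dagger=\frac{\eta}{sZ}(I+\xi P/2).\tag{S5}$$

The matrix $G$ is a submatrix of a square Gaussian matrix whose norm, divided by $\sqrt b$, converges in probability to $2$. Thus the event $\|G\|^2\le9b$ has probability $1-o(1)$ as $d\to\infty$, uniformly in $r$ and $b$.

### B. Indistinguishability

**Lemma S5.** *Let $\mathbb P_\xi$ be the joint law of $G$, $P$ and the record of an adaptive protocol that measures $N$ single copies of $\rho_\xi$ without being told $G$ or $P$. Then*
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{2N\eta^2}{bs}+\frac{2N^2\eta^2}{r^2s^2}.$$
*For a non-adaptive protocol, the second term can be omitted.*

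*Proof.* Condition on the protocol's random seed. Refining measurements can only increase relative entropy, so assume that each has effects $|v\rangle\langle v|$ with $\sum_v|v\rangle\langle v|=I$. For continuous outcomes, read sums as integrals.

Write $v=(v_1,v_2)$ and $w=v_1+G^\dagger v_2$. The outcome probabilities are
$$p_0(v)=\frac{a(v)}Z,\qquad a(v)=\frac{\|w\|^2}r+\frac{\eta\|v_2\|^2}s,\qquad p_1(v)=p_0(v)+\frac{\eta\langle v_2|P|v_2\rangle}{2sZ}.$$

**One measurement.** Since $p_1\ge p_0/2$, we have $\mathrm{KL}(p_0\|p_1)\le2\sum_v(p_1-p_0)^2/p_0$. Also, $\mathbb E_P\langle v_2|P|v_2\rangle^2=\|v_2\|^4/(s+1)$. Using $Z\ge1$,
$$\mathbb E_P\,\mathrm{KL}(p_0\|p_1)\le\frac{\eta^2r}{2s^3}\sum_v\frac{\|v_2\|^4}{\|v_1+G^\dagger v_2\|^2}.\tag{S6}$$

**Averaging over the posterior.** Let $\pi_n$ be the posterior density of $G$ after $n$ outcomes under $\xi=0$. Put $S_n=\nabla_G\log\pi_n$, where the gradient uses the real Frobenius inner product.

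Hardy's inequality states that a density $\pi$ on $\mathbb R^m$, with $m\ge3$ and finite Fisher information, satisfies
$$\int\frac{\pi(x)}{\|x-x_0\|^2}\,\mathrm dx\le\frac1{(m-2)^2}\int\pi\,\|\nabla\log\pi\|^2\,\mathrm dx\quad\text{for every }x_0.$$
For $v_2\ne0$, put $u=v_2/\|v_2\|$. Apply the inequality to $x=G^\dagger u\in\mathbb R^{2r}$, conditionally on the orthogonal coordinates of $G$. The gradient of the log density in $x$ is $S_n^\dagger u$, and $2r-2\ge r$. Since $\sum_v|v_2\rangle\langle v_2|=I_s$,
$$\mathbb E_{\pi_n}\sum_v\frac{\|v_2\|^4}{\|v_1+G^\dagger v_2\|^2}\le\frac1{r^2}\mathbb E_{\pi_n}\sum_v\|S_n^\dagger v_2\|^2=\frac{\mathbb E_{\pi_n}\|S_n\|_2^2}{r^2}.\tag{S7}$$

**Growth of the posterior score.** The Gaussian prior has $\mathbb E\|S_0\|_2^2=4rs^2/b$. Each outcome adds $\nabla\log p_0(v)$ to the score. This increment has mean zero given $G$ and the earlier outcomes, so the second moments add.

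Because $Z$ does not depend on $v$, the increment is the centered version of $\nabla\log a(v)$. Now $\nabla a(v)=2v_2w^\dagger/r$, which gives $\|\nabla a(v)\|_2^2\le4\|v_2\|^2a(v)/r$. The second moment of the increment is therefore at most
$$\sum_v\frac{a(v)}Z\cdot\frac{4\|v_2\|^2}{r\,a(v)}\le\frac{4s}r.$$
It follows that
$$\mathbb E\|S_n\|_2^2\le\frac{4rs^2}b+\frac{4ns}r.\tag{S8}$$

Under $\mathbb P_0$, the operator $P$ is independent of $G$ and of the record. The chain rule for relative entropy and Eqs. (S6)–(S8) now give the claim. For a non-adaptive protocol, each measurement is independent of $G$, so Eq. (S7) can be applied with the prior at every step. ∎

Suppose a protocol determines $\xi$ with probability at least $2/3$ whenever $\|G\|^2\le9b$. It may be told $G$ and $P$ after finishing its measurements. Then $\mathbb P_0$ and $\mathbb P_1$ have total variation distance at least $1/3-o(1)$. Pinsker's inequality and Lemma S5 give
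$$N\ge c\min\Big\{\frac{bs}{\eta^2},\frac{rs}\eta\Big\},\qquad\text{and}\quad N\ge\frac{c\,bs}{\eta^2}\ \text{ without adaptivity}.\tag{S9}$$

## S5. Proofs of the sample lower bounds

### A. Proof of Theorem 3

Take $r=s$, $b=1/9$ and $\eta=\tau^{-1/2}$. With $g=\max\{\gamma,1/t\}$, we have $\eta^2=g/t$ and $\eta\le g$.

Suppose $\|G\|\le1$. Then $Z\le3$, and $E=K^\dagger(I+P)K/4$ satisfies $0\le E\le I$. By Eq. (S5), this effect occurs on $\mathcal D_\gamma(\rho_\xi)$ with probability
$$q_\xi=\frac{(1-\gamma)\eta(1+\xi/2)}{4Z}+\frac{\gamma\operatorname{tr}E}d.$$
Thus $q_1-q_0\ge\eta/48$ and $q_1\le2g$, which give $(\sqrt{q_1}-\sqrt{q_0})^2\ge c/t$.

Measure $\{E,I-E\}$ on each of $t$ copies. The two outcome distributions have Bhattacharyya coefficient at most $e^{-c/2}$. Their total variation distance is therefore at least $1-e^{-c/2}=:3\epsilon_0$. Hence some effect $O$, depending on $G$ and $P$, satisfies
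$$f_O^\gamma(\rho_1)-f_O^\gamma(\rho_0)\ge3\epsilon_0.$$

An observable-independent protocol can be given this $O$ after its measurements, and its estimate then determines $\xi$. Equation (S9) proves both bounds. ∎

### B. Proof of Theorem 4

Take
$$\eta=1/T,\qquad r=\min\{\lfloor T^{1/3}\rfloor,s\},\qquad b=r\eta.$$
Then $r^2b\le1$ and $b^2\le\eta$. The problem is to determine $\xi$ from copies of $\rho_\xi$, for unknown $P$ and unknown $G$ with $\|G\|^2\le9b$. On this promise, $Z\le4$.

Equation (S9) gives the single-copy lower bound $N\ge c\,rsT$. It remains to construct a collective test.

**A two-copy observable.** Let $\Pi_1,\Pi_2$ project onto the two blocks, and let $\mathbb S$ be the swap. For a non-identity Pauli $V$ on the second block, extended by zero, define
$$A=\tfrac12(V\otimes\Pi_1+\Pi_1\otimes V),\qquad H=A(I-r\mathbb S).$$
The operator $A$ commutes with $\mathbb S$, so $H$ is Hermitian and symmetric in the two copies. For $\rho=\rho_\xi$,
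$$\operatorname{tr}(H\rho^{\otimes2})=\operatorname{tr}(V\rho)\operatorname{tr}(\Pi_1\rho)-r\operatorname{tr}(V\rho\Pi_1\rho)=\frac{\xi\eta}{2Z^2}\,\mathbf 1\{V=P\}.\tag{S10}$$
The terms containing $\operatorname{tr}(VGG^\dagger)$ cancel exactly.

**Its variance.** Let $\bar H$ be the average of $H$ over all pairs among $m$ copies, and put $H_1=\operatorname{tr}_2[H(I\otimes\rho)]$. Disjoint pairs are uncorrelated. Pairs sharing one copy have covariance at most $\operatorname{tr}(\rho H_1^2)$. Thus
$$\operatorname{Var}\bar H\le\frac4m\operatorname{tr}(\rho H_1^2)+\frac{2}{m(m-1)}\operatorname{tr}(\rho^{\otimes2}H^2).$$
Direct calculation gives
$$2H_1=\frac{K^\dagger VK}Z+\Big[\operatorname{tr}(V\rho)I_r-\frac{G^\dagger VG}Z\Big]\oplus0.$$
By Eq. (S5), $\operatorname{tr}[\rho(K^\dagger VK)^2]\le\eta\|K\|^2=O(\eta)$. Since $\operatorname{tr}(\Pi_2\rho)\le9b+\eta$, the second term has norm $O(b)$. Hence $\operatorname{tr}(\rho H_1^2)=O(\eta+b^2)=O(\eta)$.

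Also, $A^2=(\Pi_2\otimes\Pi_1+\Pi_1\otimes\Pi_2)/4$ and $H^2\le(r+1)^2A^2$. Therefore $\operatorname{tr}(\rho^{\otimes2}H^2)=O(r^2b)=O(1)$. Altogether,
$$\operatorname{Var}\bar H=O(\eta/m+1/m^2).$$

Take $m=\lceil CT\rceil$, measure $\bar H$, and accept if the result exceeds $\eta/64$. By Eq. (S10) and Chebyshev's inequality, the acceptance probability is at most $1/10$ when $\xi=0$. It is at least $9/10$ when $\xi=1$ and $V=P$.

**Testing all Paulis together.** A majority vote over $O(\log d)$ blocks gives projectors $E_V$ on the same $O(T\log d)$ copies. If $\xi=0$, each accepts with probability at most $10^{-3}s^{-2}$. If $\xi=1$, then $E_P$ accepts with probability at least $0.99$.

Let $O$ project onto the eigenvalues of $\sum_VE_V$ that are at least $1/100$. If $\xi=0$, the inequality $O\le100\sum_VE_V$ shows that $O$ accepts with probability at most $0.1$.

If $\xi=1$, use
$$\|E_P(I-O)\|^2\le\Big\|(I-O)\sum_VE_V\,(I-O)\Big\|\le\frac1{100}.$$
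For a purification $\phi$ of the input, this gives $\|O\phi\|\ge\|E_P\phi\|-0.1\ge\sqrt{0.99}-0.1$. So $O$ accepts with probability greater than $0.8$.

The projector $O$ depends on neither $G$ nor $P$, and it solves the problem with $O(T\log d)$ copies. ∎
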